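\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\atanh}{atanh}

\title{The Sparse Inverse Ising Problem with Pair by Pair Observations:\\
Worst-Case Exponents for Precision and Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well pair correlations identify the graph of a zero-field Ising model on $N$ spins, with bounded degree and non-zero couplings bounded above and below in absolute value. For such models $O(\log N)$ complete configurations are known to suffice. We show that the situation is exponentially worse when each observation reveals only one pair. Correlations known to precision $c/\sqrt N$ determine the graph, so $O(N\log N)$ observations of every pair are enough. Neither exponent can be improved for all coupling bounds at once. For every $\varepsilon>0$ there are models of degree at most $8$, with couplings of modulus between $1/2$ and a constant $\beta(\varepsilon)$, whose graphs differ although all their correlations agree within $N^{-1/2+\varepsilon}$. On this class, any observation plan fixed in advance needs $N^{1-\varepsilon}$ observations per pair on average. Adaptivity removes the obstruction: a link by link construction from the Bethe reference point, which measures again each link it selects, needs only $O(\log N)$ observations per pair on average. This is optimal up to the logarithm. The bounds concern the amount of data, not the running time.
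\end{abstract}

\section{Introduction}
We consider the selection of an Ising model when the variables are never seen all together, but only two at a time. This is the setting of Furtlehner, Han, Lasgouttes and Martin~\cite{FHLM}, who were motivated by road traffic inference. They start from the maximum spanning tree of mutual information, called the Bethe reference point, and add links where the observed pair marginals are badly reproduced.

Working with pairs only seems harmless. Pair correlations are the sufficient statistics of the zero-field model, and their exact values determine the couplings. Measured values are never exact, however. The question is whether a fixed precision, or a modest number of observations per pair, is enough when the system is large. Earlier work bearing on it can be grouped as follows.
\begin{itemize}
\item On trees, the method of Chow and Liu~\cite{ChLi} uses pair marginals only. With couplings bounded above and below, it needs them to a precision independent of the size $N$.
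\item On graphs of bounded degree, $O(\log N)$ complete configurations suffice~\cite{BMS,SaWa}, and efficient algorithms are known~\cite{Bresler,VMLC,KlMe}. These algorithms look at more than two spins at a time. For measurements on chosen subsets of variables, see~\cite{ScCe} and, in the Gaussian case,~\cite{Dasarathy}.
\item Mean-field inversions and cluster expansions take pair correlations as their input~\cite{NZB}. Cocco and Monasson~\cite{CoMo} argued that the inverse problem can remain well conditioned even when correlations are long ranged.
\item Passing from correlations to couplings can be computationally hard~\cite{Montanari,BGS}, but this is not a lack of information. The closest precedent to our lower bounds is an example of Bento and Montanari~\cite{BeMo}, where many weak paths imitate one link. Its degree grows with $N$ and its couplings tend to zero.
\end{itemize}

We answer the question for zero-field models with bounded degree and couplings bounded above and below. In the worst case over the coupling bound, the required precision has exponent $-1/2$ in $N$. The required number of observations per pair has exponent $1$ if the pairs are chosen in advance, and exponent $0$ if they are chosen adaptively. The adaptive bound is reached by a variant of the greedy construction of~\cite{FHLM}. The main work is in the lower bounds, which use frustrated models at a low but fixed temperature.

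Section~\ref{sec:prelim} fixes the setting and states the results. Section~\ref{sec:upper} gives the reconstruction procedures. Section~\ref{sec:model} builds models containing a strong link which pair correlations almost fail to register. Their correlations are computed in Section~\ref{sec:corr}, and the lower bounds follow in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Inverse Ising problem from pair observations}
For a pair $e=\{i,j\}$ write $s_e=s_is_j$. We consider the laws
\[
P_J(s)=\frac1{Z(J)}\exp\Bigl(\sum_eJ_es_e\Bigr),\qquad s\in\{-1,1\}^N,
\]
and their correlations $\chi_e=\E s_e$. The links of the graph are the pairs with $J_e\ne0$. The class $\M_N(d,\alpha,\beta)$ consists of the models whose graph has maximum degree at most $d$ and whose links satisfy $\alpha\le|J_e|\le\beta$. Here $d\geq1$ and $0<\alpha\le\beta$ do not depend on $N$.

An \emph{observation} of a pair reveals its two spins in a fresh independent sample of $P_J$. By spin flip symmetry this is equivalent to revealing $s_e$. A procedure is \emph{non-adaptive} if the list of observed pairs, with repetitions, is chosen before any outcome is seen. It is \emph{adaptive} if each choice may depend on earlier outcomes. Procedures may be randomized, and their running time is not restricted.

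\subsection{Precision and number of observations}
\begin{theorem}[Precision]\label{th:prec}
\textup{(a)} For all $d,\alpha,\beta$ there is $c_1>0$ such that the graph of a model in $\M_N(d,\alpha,\beta)$ can be recovered from any estimates of its correlations with errors at most $c_1/\sqrt N$.

\textup{(b)} For every $\varepsilon\in(0,1/2)$ there is $\beta$ such that, for all large $N$, the class $\M_N(8,1/2,\beta)$ contains two models whose graphs differ by one link and whose correlations satisfy
\[
\max_e|\chi_e-\chi'_e|\le N^{-1/2+\varepsilon}.
\]
The maximum is over all pairs, linked or not.
\end{theorem}

\begin{theorem}[Non-adaptive observations]\label{th:fixed}
\textup{(a)} On every class $\M_N(d,\alpha,\beta)$, the graph can be recovered with probability $1-o(1)$ from $O(N\log N)$ observations of each pair, hence $O(N^3\log N)$ in total.

\textup{(b)} For every $\varepsilon\in(0,1/2)$ there is $\beta$ such that every non-adaptive procedure making at most $N^{3-\varepsilon}$ observations returns a wrong graph with probability at least $1/2-o(1)$ on some model of $\M_N(8,1/2,\beta)$.
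\end{theorem}

\begin{theorem}[Adaptive observations]\label{th:adapt}
On every class $\M_N(d,\alpha,\beta)$, Algorithm~1 below recovers the graph with probability $1-o(1)$ from $O(N^2\log N)$ observations in total. Any procedure which succeeds with probability $2/3$ on the whole class needs a budget of at least $N(N-1)/6$ observations.
\end{theorem}

The empirical correlation matrix of $O(\log N)$ complete configurations does identify the graph, because it is a sufficient statistic. By Theorem~\ref{th:fixed}(b), a matrix with far more accurate entries can fail to do so when its sampling errors are independent. The dependence between the errors is therefore essential.

Theorem~\ref{th:prec}(b) also excludes any size-independent separation between the correlations of models with different graphs. As we recall it, the argument for unknown weights in~\cite{SaWa} passes through such a separation. The logarithmic sample complexity itself is not in question, since~\cite{Bresler,VMLC,KlMe} prove it by other means.

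\section{Link by link reconstruction from the Bethe reference point}\label{sec:upper}
In this section $P=P_{J^\star}\in\M_N(d,\alpha,\beta)$ has link set $E^\star$ and correlations $\chi_e^\star$. We may assume $\alpha\le1$. The ingredients are classical: convexity of $\log Z$, maximum entropy with relaxed constraints~\cite{DPS}, and greedy selection of features~\cite{DDL}.

\subsection{Cost of wrong couplings}
Set
\[
\ell(v)=\min(v^2,|v|),\qquad p_0=\tfrac14e^{-4d\beta},\qquad c=\frac{p_0}{2d(d+1)}.
\]

\begin{lemma}\label{lem:cost}
Let $J$ be arbitrary and $v=J-J^\star$. If each vertex belongs to at most $d$ pairs of a set $D$, then $\KL(P\Vert P_J)\ge c\sum_{e\in D}\ell(v_e)$.
\end{lemma}

\begin{proof}
Say that two pairs conflict if they share a vertex or are joined by a link of $E^\star$. A pair of $D$ conflicts with fewer than $2d(d+1)$ others. By greedy colouring, some conflict-free $D'\subset D$ carries a fraction at least $1/(2d(d+1))$ of the sum.

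Given the spins not covered by $D'$, the pairs of $D'$ are independent under $P$, with conditional laws $p_e\ge p_0$. Define $P'$ by replacing each $p_e$ with $p_e+a_es_e$, where
\[
a_e=\tfrac12p_0\,\mathrm{sign}(v_e)\min(|v_e|,1).
\]
The conditional means of single spins do not change. Hence the correlation of $e\in D'$ increases by $4a_e$, and all other correlations are unchanged. Bounding relative entropy by the chi-square divergence gives $\KL(P'\Vert P)\le\sum_{D'}4a_e^2/p_0$. With $F=\sum_ev_es_e$, the Gibbs variational principle yields
\begin{align*}
\KL(P\Vert P_J)=\log\E_Pe^F-\E_PF&\ge\E_{P'}F-\E_PF-\KL(P'\Vert P)\\
&\ge\sum_{e\in D'}\bigl(4a_ev_e-4a_e^2/p_0\bigr)\ge p_0\sum_{e\in D'}\ell(v_e).\qedhere
\end{align*}
\end{proof}

\subsection{Calibration on a set of links}
We use a coarse and a fine precision,
\[
\delta_0=\frac{c\alpha}{10},\qquad\delta_1=\frac{c\alpha}{4\sqrt{dN}}.
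\]
Let $A$ be a set of pairs, with estimates satisfying $|\hat\chi_e-\chi_e^\star|\le\delta_1$ for $e\in A$. Let $P^A$ be the law of maximum entropy whose correlations $\chi^A_e$ satisfy $|\chi_e^A-\hat\chi_e|\le\delta_1$ on $A$.

The positive law $P$ is feasible, so $P^A$ is positive. The optimality conditions give $P^A=P_J$ with $J$ supported on $A$. Moreover $J_e>0$ only if the lower constraint is active, and $J_e<0$ only if the upper one is. Thus
\begin{equation}\label{eq:kkt}
J_e(\chi_e^A-\chi_e^\star)\le0\qquad\text{for all }e.
\end{equation}

\begin{proposition}\label{prop:stop}
If $|\chi_e^A-\chi_e^\star|\le5\delta_0$ for all $e\notin A$, then $E^\star=\{e:|J_e|>\alpha/2\}$.
\end{proposition}

\begin{proof}
Put $v=J-J^\star$ and $\mathcal D=\KL(P\Vert P^A)$. Adding the reverse divergence gives
\[
\mathcal D\le\sum_ev_e(\chi_e^A-\chi_e^\star).
\]
The terms with $e\notin E^\star$ are non-positive by~\eqref{eq:kkt}. For $e\in E^\star\setminus A$ we have $|v_e|\ge\alpha$, so the term is at most $c\alpha|v_e|/2\le c\,\ell(v_e)/2$. For $e\in E^\star\cap A$ it is at most
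\[
2\delta_1|v_e|\le c\,\ell(v_e)/2+2\delta_1^2/c,
\]
where we use $\delta_1\le c/4$ if $|v_e|>1$. Lemma~\ref{lem:cost} with $D=E^\star$ now gives $\mathcal D\le\mathcal D/2+dN\delta_1^2/c$, that is $\mathcal D\le c\alpha^2/8$. The same lemma applied to a single pair shows that $|v_e|<\alpha/2$ for every $e$.
\end{proof}

Taking for $A$ the set of all pairs proves Theorem~\ref{th:prec}(a). By Hoeffding's inequality, $\lceil8\delta^{-2}\log N\rceil$ observations estimate one correlation within $\delta$, except with probability at most $2N^{-4}$. This proves Theorem~\ref{th:fixed}(a).

\subsection{Adaptive selection of links}
\paragraph{Algorithm 1: link addition with renewed measurements}
\begin{itemize}
\item[S1] Estimate every correlation to precision $\delta_0$, obtaining $\bar\chi_e$. Let $A$ be a maximum spanning tree for the weights $|\bar\chi_e|$.
\item[S2] Estimate to precision $\delta_1$ each pair of $A$ for which this has not yet been done. Compute $P^A=P_J$.
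\item[S3] Find the pair $e\notin A$ maximizing $|\chi_e^A-\bar\chi_e|$. If this exceeds $4\delta_0$, add $e$ to $A$ and return to S2.
\item[S4] Output $\{e:|J_e|>\alpha/2\}$.
\end{itemize}
The run is aborted if the constraints are infeasible, or after $2N/\delta_0^2$ additions.

\begin{proof}[Proof of Theorem~\ref{th:adapt}]
Let $N\ge7$, so that $\delta_1\le\delta_0$. We may imagine that both estimates have been drawn in advance for every pair. With probability $1-o(1)$ they all have the required precision, and we work on this event.

Suppose that S3 enlarges $A$ to $A'=A\cup\{e\}$. The error on $e$ falls from more than $3\delta_0$ to at most $2\delta_1$. The law $P^{A'}$ lies in the convex set on which $P^A$ maximizes the entropy $S$. This fact and Pinsker's inequality give
\[
S(P^A)-S(P^{A'})\ge\KL(P^{A'}\Vert P^A)\ge\delta_0^2/2.
\]
Since $0\le S\le N\log2$, the run is not aborted. When it stops, Proposition~\ref{prop:stop} applies. Step S1 uses $O(N^2\log N)$ observations, and each of the $O(N)$ selected pairs uses $O(N\log N)$ more.

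Conversely, run a procedure with budget $T$ on the empty graph. Some pair $e$ is observed with probability at most $T/\binom N2$. In the model whose only link is $e$, every other pair is still uniform, so the two runs can be coupled until $e$ is observed. Success with probability $2/3$ on both models forces $T\ge\binom N2/3$.
\end{proof}

\section{Loop models with a hidden link}\label{sec:model}
As in the loop expansion of~\cite[Section 5]{FHLM}, a cycle contributes a factor $1+Q$ to the partition function, with $Q$ a product along the cycle. We build loops for which the sign of $Q$ is set by the phases of several large ferromagnets. Many very weak loops then bias a high order product of these phases. One further loop senses this product and carries a strong link, whose effect on pair correlations cancels that of the bias.

\subsection{Parity cells}
We use a decoration transformation~\cite{Fisher}. Given a large constant $b$, define $K\in(b,b+1)$ by
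\begin{equation}\label{eq:K}
\cosh2K=2\cosh2b.
\end{equation}
A \emph{cell} has four terminal spins $s_1,\dots,s_4$, of which $s_1$ is called its head. For each of the four sign vectors $(\rho_2,\rho_3,\rho_4)$ with product $-1$, it has one auxiliary spin, subject to the field
\[
Ks_1+b(\rho_2s_2+\rho_3s_3+\rho_4s_4).
\]
The parity of the cell is $\omega=s_1s_2s_3s_4$.

\begin{lemma}\label{lem:cell}
Summing over the auxiliary spins gives a weight proportional to $1+\kappa\omega$, where $\kappa\to1$ as $b\to\infty$. The conditional mean of each auxiliary spin is a combination of the monomials $s_l$ and $s_l\omega$, $1\le l\le4$, with coefficients in $[-1,1]$. The coefficient of $s_1\omega$ is zero.
\end{lemma}

\begin{proof}
Multiplied by $s_1$, the four fields are $K-3b\omega$ once and $K+b\omega$ three times. The weight is therefore proportional to $W_\omega=\cosh(K-3b\omega)\cosh^3(K+b\omega)$, and $W_{-1}/W_{1}=O(e^{-2b})$.

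The conditional mean is the hyperbolic tangent of the field. It is an odd function of the terminals, bounded by $1$, which gives the stated expansion. The coefficient of $s_1\omega$ is
\[
\tfrac18\bigl[3\tanh(K+b)-3\tanh(K-b)-\tanh(K+3b)+\tanh(K-3b)\bigr].
\]
Use $\tanh(K+a)-\tanh(K-a)=2\sinh2a/(\cosh2K+\cosh2a)$ and put $C=\cosh2b$. By~\eqref{eq:K} the bracket equals
\[
2\sinh2b\,\Bigl[\frac3{3C}-\frac{4C^2-1}{4C^3-C}\Bigr]=0.\qedhere
\]
\end{proof}

\subsection{Low temperature expansion of a block}
There is a constant $h>0$ such that, for every large even $n$, some cubic graph on $n$ vertices satisfies $|\partial U|\ge h|U|$ whenever $|U|\le n/2$~\cite{Bollobas}. Here $\partial U$ is the edge boundary. A \emph{block} is the ferromagnet with coupling $b$ on such a graph. Distant sites of a block behave as independent noisy copies of one uniform sign. We prove this with the polymer representation of~\cite{JKP}.

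\begin{lemma}\label{lem:block}
Let $bh\ge7$. There is a law $\nu$ on $\{-1,1\}^n$ with the following properties. The means $\E_\nu\xi_j$ tend to $1$ as $b\to\infty$, uniformly in $n$ and $j$. If the vertex sets $A_1,A_2,\dots$ are at mutual distance at least $R\geq 1$, and $\phi$ is supported on their union with $|\phi_j|\le1$, then
\begin{equation}\label{eq:block}
\E e^{\phi\cdot s}=e^{O(ne^{-bhR}+e^{-n})}\ \frac12\sum_{\theta=\pm1}\prod_l\E_\nu\exp\Bigl(\theta\sum_{j\in A_l}\phi_j\xi_j\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
A configuration whose set of negative spins is $U$ has weight $e^{-2b|\partial U|}$. Call it admissible if each connected component of $U$ has size at most $n/2$. Let $\nu$ be the Gibbs law conditioned on admissibility.

Every configuration is $\theta\xi$ with $\xi$ admissible. Summing over such pairs $(\theta,\xi)$ overcounts only through admissible $\xi$ with $|U|\ge n/2$, each of weight at most $e^{-bhn}$. With the factor $e^{\phi\cdot s}$ included, the excess is at most $2(2e^{1-bh})^n$, while the sum is at least $2$. Hence
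\[
\E e^{\phi\cdot s}=e^{O(e^{-n})}\,\tfrac12\sum_\theta\E_\nu e^{\theta\phi\cdot\xi}.
\]
It remains to factorize the last expectation. By symmetry in $\phi$ we take $\theta=1$.

Polymers are connected sets $\gamma$ of size at most $n/2$, with weights
\[
w_\phi(\gamma)=\exp\Bigl(-2b|\partial\gamma|-2\sum_{j\in\gamma}\phi_j\Bigr)\le e^{(2-2bh)|\gamma|}.
\]
Two polymers are incompatible if their union is connected. Let $\Xi_\phi$ be the partition function of compatible families, so that $\E_\nu e^{\phi\cdot\xi}=e^{\sum_j\phi_j}\,\Xi_\phi/\Xi_0$. At most $(3e)^r$ connected sets of size $r$ contain a given vertex. Therefore
\[
\sum_{\gamma'\text{ incompatible with }\gamma}w_\phi(\gamma')\,e^{(1+bh)|\gamma'|}\le4|\gamma|\sum_{r\ge1}(3e^{4-bh})^r\le|\gamma|.
\]
Under this condition the theorem of Koteck\'y and Preiss~\cite{KoPr} gives $\log\Xi_\phi=\sum_\Gamma\Psi_\phi(\Gamma)$. The sum is over sets $\Gamma$ of polymers with connected union, $\Psi_\phi(\Gamma)$ depends only on the weights of the members of $\Gamma$, and for every vertex $j$
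\[
\sum_{\Gamma\text{ covering }j}|\Psi_\phi(\Gamma)|\exp\Bigl(bh\sum_{\gamma\in\Gamma}|\gamma|\Bigr)\le1.
\]
Let $\phi^l$ be the restriction of $\phi$ to $A_l$. In the difference
\[
\log(\Xi_\phi/\Xi_0)-\sum_l\log(\Xi_{\phi^l}/\Xi_0),
\]
every $\Gamma$ meeting at most one of the sets $A_l$ cancels. The others have total size at least $R$. Summing the last bound over the vertices of the disjoint sets $A_l$ shows that the difference is at most $4ne^{-bhR}$ in modulus.
\end{proof}

\subsection{Assembling the loops}\label{sec:assembly}
Fix $\varepsilon\in(0,1/2)$. Let $\tau=\varepsilon/16$ and $k=\lceil12/\varepsilon\rceil+1$, and define $g>0$ by $\tanh^kg=1/2$. We take $b$ large in terms of $\varepsilon$ and then let $N\to\infty$. From now on implied constants may depend on $\varepsilon$ and $b$.

Let $M=2^m$ be the largest power of two with $M^{1+\tau/2}\le N$. Then $M\le N\le M^{1+\tau}$. Set
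\[
R=\lceil20\log M/(bh)\rceil,\qquad n=6(kM+1)16^R,\qquad\Delta=m/\sqrt M.
\]

\paragraph{Blocks}
Take $4(m+k)$ blocks of size $n$, grouped in quadruples. A ball of radius $4R$ has at most $3\cdot16^R$ vertices, so each block contains $kM+1$ sites at mutual distance at least $4R$. These are reserved for attaching loops.

Each block has a sign $\theta$ in the representation~\eqref{eq:block}. We denote the products of these signs over the quadruples by
\[
x_1,\dots,x_m,\qquad z_1,\dots,z_k.
\]
A product of block signs is \emph{complete} if it is a product of whole quadruples. Hiding a bit from a few probes by splitting it into several signs is the masking idea of~\cite{ISW}.

\paragraph{Loops}
A loop has chain spins $c_0,\dots,c_L$ and $L$ cells. The terminals of cell $l$ are $c_{l-1}$, $c_l$ and two reserved sites, called \emph{ports}. The head of the first cell is $c_0$ and that of the last cell is $c_L$. The other heads are arbitrary. A loop visits each block at most once, and different loops use different ports. We write $q_i$ for the product of the signs of the blocks visited by loop $i$. There are $kM+1$ loops.
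\begin{itemize}
\item For $1\le a\le k$ and $v\subset\{1,\dots,m\}$, loop $i=(a,v)$ visits the quadruples of $z_a$ and of $x_j$, $j\in v$. Thus $q_i=z_ax^v$, where $x^v=\prod_{j\in v}x_j$.
\item Loop $0$ has $2k$ cells. Cell $a$ visits two blocks of $z_a$, and cell $k+a$ visits the other two. Thus $q_0=z_1\cdots z_k$.
\end{itemize}
Let $\lambda_i$ be $\kappa^L$ times the product of $\E_\nu\xi_j$ over the ports $j$ of loop $i$. The loops have $O(m)$ cells, so for $b$ large
\begin{equation}\label{eq:lambda}
\lambda_0\ge0.9,\qquad\lambda:=\min_i\lambda_i\ge M^{-\tau}.
\end{equation}

\paragraph{Closing the loops}
Let $f=(f_1,\dots,f_k)$ be functions from $\{-1,1\}^m$ to $\{-1,1\}$. For $B\subset\{1,\dots,k\}$ put
\[
f_B=\prod_{a\in B}f_a,\qquad\hat f_B(v)=\frac1M\sum_xf_B(x)\,x^v.
\]
We say that $f$ has \emph{parity} $\sigma\in\{-1,1\}$ if $f_1(x)\cdots f_k(x)=\sigma$ for all $x$. We call it \emph{flat} if $|\hat f_B(v)|\le\Delta$ for all $v$ and all $B$ of size $1$ or $2$. For a flat $f$ of parity $\sigma$, set
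\begin{equation}\label{eq:t}
t_{(a,v)}=\frac{\tanh(g\hat f_a(v))}{\lambda_{(a,v)}},\qquad t_0=-\frac{\sigma\lambda_0}2,\qquad u_i=\lambda_it_i.
\end{equation}
Note that $\max_{i\ne0}|t_i|\le g\Delta/\lambda\to0$. We close loop $i$ so as to produce an effective factor proportional to $1+t_ic_0c_L$, without using any weak link.

For $i\ne0$, add two auxiliary spins, joined to $(c_0,c_L)$ with couplings $(1,1)$ and $(1,-b_i)$ respectively. The required factor is obtained when
\[
\tanh(1)\tanh(b_i)=\frac{\tanh^2(1)-t_i}{1-t_i\tanh^2(1)}.
\]
Near $t_i=0$ this defines $b_i$ as a smooth function of $t_i$, equal to $1$ at $0$.

For $i=0$, add one auxiliary spin with couplings $(b_0,-b_0)$, where $\tanh^2b_0=\lambda_0/2$. This gives the required factor when $\sigma=1$. When $\sigma=-1$, add also the \emph{hidden link} $\{c_0,c_L\}$, with coupling $2\atanh(\lambda_0/2)$.

\paragraph{The resulting model}
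We have used $O(mM^{1+56/(bh)})$ spins, which is less than $N$ for $b$ large. Add isolated spins to reach $N$, and call the model $P_f$. Chain spins have degree at most $8$, block spins at most $7$, and auxiliary spins at most $4$. All couplings have modulus between $1/2$ and $b+1$. Thus
\[
P_f\in\M_N(8,1/2,\beta),\qquad\beta=b+1.
\]
The graph of $P_f$ depends only on $\sigma$, and the two possible graphs differ exactly by the hidden link.

\section{Pair correlations of the loop models}\label{sec:corr}
Call a pair \emph{inner} if both its members are chain or auxiliary spins of the same loop, and \emph{outer} otherwise. There are $O(m^2M)$ inner pairs. The next result gives a single formula for the correlations, valid with and without the hidden link.

\begin{proposition}\label{prop:corr}
For each pair $e$ there are a list $F_e(f)$ of $O(1)$ coefficients $\hat f_B(v)$, with $B\neq\emptyset$, and a function $\Phi_e$ on the corresponding cube with sides $[-\Delta,\Delta]$, such that:
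\begin{itemize}
\item[\textup{(i)}] the whole list $F_e$ involves at most two of the functions $f_1,\dots,f_k$;
\item[\textup{(ii)}] for every flat $f$ of either parity, $\chi_e(P_f)=\Phi_e(F_e(f))+O(M^{-17})$;
\item[\textup{(iii)}] the gradient of $\Phi_e$ is $O(\lambda^{-2})$ if $e$ is inner, and $O(\lambda^{-2}\Delta)$ if $e$ is outer.
\end{itemize}
\end{proposition}

The proof occupies the rest of this section. Pairs containing an isolated spin have zero correlation and can be ignored.

\subsection{Reduction to monomials}
The auxiliary spins are independent given the others, so in a pair correlation each may be replaced by its conditional mean. For a cell this mean is described by Lemma~\ref{lem:cell}. For a closing spin it is a combination of $c_0$ and $c_L$. Its coefficients are smooth in $t_i$ if $i\ne0$, and independent of $f$ and $\sigma$ if $i=0$.

Thus $\chi_e$ is a combination of at most $64$ terms $\E[XX']$, in which each monomial is of one of two types:
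\begin{itemize}
\item \emph{block type}: a block spin, or a port times the parity of its cell;
\item \emph{chain type}: a chain spin, alone or times the parity of an adjacent cell.
\end{itemize}
Block type monomials have constant coefficients. By the choice of heads and Lemma~\ref{lem:cell}, the end spins $c_0$ and $c_L$ never occur multiplied by a parity.

In each loop, use $c_0$ and the cell parities $\omega_1,\dots,\omega_L$ as variables. Then $c_l$ is $c_0$ times the product of the ports and parities of the first $l$ cells. In particular $O_i:=c_0c_L$ does not involve $c_0$. Let $\E_0$ refer to independent blocks, independent parities of mean $\kappa$, and independent uniform spins $c_0$. Then
\begin{equation}\label{eq:tilt}
\E[XX']=\frac{\E_0[XX'W]}{\E_0W},\qquad W=\prod_i(1+t_iO_i).
\end{equation}
Averaging over the spins $c_0$ shows that this vanishes unless both monomials are of block type, or both are of chain type in the same loop. We keep only these two cases.

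\subsection{Decoupling the blocks}
Fix $X$ and $X'$. In each block, mark the ports and the sites occurring in $XX'$. At most two marked sites are not ports. Join marked sites at distance less than $R$, and call the connected components \emph{groups}. Each group contains at most one port, and all its sites are then at distance less than $2R$ from that port.

We \emph{idealize} a block by replacing its marked spins with $\theta\xi_j$. Here $\theta$ is a uniform sign, and $\xi$ is drawn from $\nu$ independently for each group.

Fix all variables outside one block. Then $W$ is a positive multiple of $e^{\phi\cdot s}$, with $\phi$ supported on the ports and $|\phi_j|\le\atanh(1/2)<3/5$. Up to a sign, $XX'$ is a product of at most two spins of the block. Write each of them as
\[
s=\frac{e^{s/5}-e^{-s/5}}{2\sinh(1/5)}.
\]
The resulting fields have modulus at most $1$, so Lemma~\ref{lem:block} applies. Since $n\le M^2$, idealizing this block changes $\E_0W$ and $\E_0[XX'W]$ by $O(M^{-18})\E_0W$. This remains true if other blocks have already been idealized. Idealizing all of them changes~\eqref{eq:tilt} by $O(M^{-17})$. We denote the new value by $\langle XX'\rangle$.

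After this replacement,
\[
O_i=q_i\eta_i,\qquad XX'=q\psi,
\]
where $q$ is a product of block signs. The signs $\eta_i$ and $\psi$ are products of cell parities and of variables $\xi_j$. Before reweighting by $W$, they are independent of the block signs, and the $\eta_i$ are mutually independent with means $\lambda_i$.

Attach each chain or auxiliary spin to its own loop. Attach a block spin to the loop, if any, having a port at distance less than $2R$ from it. There is at most one such loop. Let $I$ be the set of at most two loops attached to the members of $e$. Then $(\psi,(\eta_i)_{i\in I})$ is independent of $(\eta_i)_{i\notin I}$. Averaging over the latter gives
\begin{equation}\label{eq:local}
\langle XX'\rangle=\E\Bigl[q\,\psi\prod_{i\in I}\frac{1+t_iq_i\eta_i}{1+u_iq_i}\Bigr].
\end{equation}
In this formula the block signs have the law proportional to $\prod_i(1+u_iq_i)$. The variables $\psi,\eta_i$ are independent of them, with a joint law that does not depend on $f$.

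\subsection{Law of the block signs}
By~\eqref{eq:t} and Fourier inversion,
\[
\prod_{i\ne0}(1+u_iq_i)\ \propto\ \exp\Bigl(g\sum_{a,v}\hat f_a(v)z_ax^v\Bigr)=\exp\Bigl(g\sum_ay_a\Bigr),\qquad y_a:=z_af_a(x).
\]
Since $f$ has parity $\sigma$, we also have $q_0=\sigma y_1\cdots y_k$, and so
\begin{equation}\label{eq:zero}
t_0q_0=-\tfrac12\lambda_0\,y_1\cdots y_k.
\end{equation}
Hence in~\eqref{eq:local} the vector $x$ is uniform, and $y$ is independent of $x$ with a law depending on neither $f$ nor $\sigma$. Given $(x,z)$, the block signs are uniform subject to their products over the quadruples. It follows that~\eqref{eq:local} vanishes unless $q$ is complete. Furthermore, for any function $G$ of $(y,\psi,\eta)$,
\begin{equation}\label{eq:fourier}
\E\Bigl[G\,x^w\prod_{a\in B}z_a\Bigr]=\hat f_B(w)\ \E\Bigl[G\prod_{a\in B}y_a\Bigr].
\end{equation}

We now list the complete products $q$ that can occur.
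\begin{itemize}
\item For two block type monomials, $q$ is a product of two block signs. It is complete only if $q=1$.
\item For two chain type monomials of loop $(a,v)$, a complete $q$ has the form $x^w$ or $z_ax^w$.
\item For two chain type monomials of loop $0$, $q$ is the product over an interval of cells. If it is complete and the interval is not empty, the interval contains cells $a$ and $k+a$ for some $a$. It then contains cells $k$ and $k+1$, hence also $2k$ and $1$. So either $q=1$, or $\{X,X'\}=\{c_0,c_L\}$.
\end{itemize}
The last possibility is the one that could reveal $\sigma$. But $O_0(1+t_0O_0)=O_0+t_0$, and under the weight of the other loops alone the $y_a$ are independent with mean $\tanh g$. Therefore
\[
\langle c_0c_L\rangle\ \propto\ \sigma\lambda_0\tanh^kg+t_0=0,
\]
and this term disappears for both parities.

\subsection{Dependence on the Fourier coefficients}
Consider the remaining terms. By~\eqref{eq:zero}, the factor of index $0$ in~\eqref{eq:local}, if present, is a bounded function of $(y,\eta_0)$ which involves neither $f$ nor $\sigma$. For $i\ne0$ the factor equals
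\begin{equation}\label{eq:factor}
1+\frac{t_i(\eta_i-\lambda_i)(q_i-u_i)}{1-u_i^2}.
\end{equation}
Expand the product, apply~\eqref{eq:fourier}, and sum over the monomials. The result is a fixed function of the $t_i$, $i\in I\setminus\{0\}$, and of $O(1)$ coefficients $\hat f_B(w)$. The sets $B$ contain only indices $a$ of loops $(a,v)\in I$, and the coefficients with $B=\emptyset$ are constants. The first and second derivatives of this function are bounded.

Substituting $t_{(a,v)}=\tanh(g\hat f_a(v))/\lambda_{(a,v)}$ defines $F_e$ and $\Phi_e$. This proves (i) and (ii), and shows that the first and second derivatives of $\Phi_e$ are $O(\lambda^{-2})$.

For an outer pair only block type monomials contribute, so $q=1$ and their coefficients are constant. Every non-constant term of the expansion contains a factor $t_i$. By~\eqref{eq:factor} and~\eqref{eq:fourier}, it also contains a factor $t_{i'}$, $u_i$ or $\hat f_a(v)$. Thus $\nabla\Phi_e(0)=0$, and the bound on second derivatives gives (iii). \qed

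\section{Lower bounds}\label{sec:lower}
Let $\Pi_\sigma$ be the uniform law on the $f$ of parity $\sigma$. Under $\Pi_\sigma$ the $M$ vectors $f(x)\in\{-1,1\}^k$ are independent. Since $k\ge3$, the values of $f_B$ are independent uniform signs when $|B|\in\{1,2\}$. By Hoeffding's inequality, $f$ is flat except with probability $O(Me^{-m^2/2})=o(1)$.

\subsection{Precision}
\begin{proof}[Proof of Theorem~\ref{th:prec}(b)]
Take flat $f$ and $f'$ of opposite parities. The graphs of $P_f$ and $P_{f'}$ differ by the hidden link. By Proposition~\ref{prop:corr} and~\eqref{eq:lambda}, their correlations differ by
\[
O(\lambda^{-2}\Delta)=O(mM^{-1/2+2\tau}).
\]
Since $M\le N\le M^{1+\tau}$, this is at most $N^{-1/2+\varepsilon}$ for large $N$.
\end{proof}

\subsection{Non-adaptive observations}
Two fixed models are not enough here, because their many small differences could be pooled. We compare the mixtures given by $\Pi_1$ and $\Pi_{-1}$. Priors with matching low order moments are a classical tool~\cite{LNS}, and spreading a signal over Fourier coefficients recalls the forrelation problem~\cite{AaAm}.

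For \emph{every} $f$, define $\mu_e(f)$ by truncating each entry of $F_e(f)$ to $[-\Delta,\Delta]$ and then applying $\Phi_e$. It depends on at most two of the functions $f_a$. It is also within $o(1)$ of a correlation of a model in $\M_N(8,1/2,\beta)$, so
\begin{equation}\label{eq:away}
|\mu_e(f)|\le\tanh(8\beta)+o(1).
\end{equation}

Changing the vector $f(x)$ at one point $x$ moves each Fourier coefficient by at most $2/M$. By Proposition~\ref{prop:corr}(iii) it moves $\mu_e$ by at most a number $w_e$ independent of $f$ and $x$, with
\[
w_e=O(\lambda^{-2}/M)\ \text{ for inner pairs},\qquad w_e=O(\lambda^{-2}\Delta/M)\ \text{ for outer pairs}.
\]
For large $N$ it follows that
\begin{equation}\label{eq:w}
\sum_ew_e^2=O\Bigl(\frac{m^2}{\lambda^4M}+\frac{m^2N^2}{\lambda^4M^3}\Bigr)=O\Bigl(\frac{m^2M^{7\tau}}N\Bigr)\le N^{-1+\varepsilon/2}.
\end{equation}

Fix a list of pairs $e_1,\dots,e_T$. Let $Q_f$ be the law of independent signs $Y_1,\dots,Y_T$ with means $\mu_{e_j}(f)$, and let $\bar Q_\sigma$ be its average over $\Pi_\sigma$.

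\begin{lemma}\label{lem:hybrid}
If $V=\sum_{j\le T}w_{e_j}^2\le1$, the total variation distance between $\bar Q_1$ and $\bar Q_{-1}$ is $O(MV^{k/4})$.
\end{lemma}

\begin{proof}
Pass from $\Pi_1$ to $\Pi_{-1}$ by changing the parity constraint at one point $x$ at a time. For one such step, condition on the values of $f$ at all other points. Write $\zeta=f(x)$, and write $Q_\zeta$ and $\mu_j(\zeta)$ for the law and the means of the observations. The distance between the two conditional mixtures is
\[
\bigl\|\E_\zeta[\zeta_1\cdots\zeta_k\,Q_\zeta]\bigr\|_1,
\]
with $\zeta$ uniform on $\{-1,1\}^k$.

Take as reference the law $Q$ and the means $\mu_j$ at $\zeta=(1,\dots,1)$. Then
\[
\frac{Q_\zeta}Q=\prod_j\bigl(1+r_j(\zeta)\tilde Y_j\bigr),\qquad
r_j(\zeta)=\frac{\mu_j(\zeta)-\mu_j}{\sqrt{1-\mu_j^2}},\quad
\tilde Y_j=\frac{Y_j-\mu_j}{\sqrt{1-\mu_j^2}}.
\]
By~\eqref{eq:away}, $r_j^2\le Cw_{e_j}^2$ for a constant $C$. The products $\prod_{j\in U}\tilde Y_j$, for $U\subset\{1,\dots,T\}$, are orthonormal under $Q$. By the Cauchy--Schwarz inequality, the squared distance is at most
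\[
\sum_U\Bigl(\E_\zeta\Bigl[\zeta_1\cdots\zeta_k\prod_{j\in U}r_j(\zeta)\Bigr]\Bigr)^2.
\]
Each $r_j$ depends on at most two coordinates of $\zeta$. The terms with $|U|<k/2$ therefore vanish, and the others sum to at most
\[
\sum_{l\ge k/2}\frac{(CV)^l}{l!}=O(V^{k/2}).
\]
Taking the square root and adding the $M$ steps proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}(b)]
Conditioning on the random choices of the procedure, we may fix its list of $T\le N^{3-\varepsilon}$ pairs. Draw $\sigma$ uniformly, and draw $f$ from $\Pi_\sigma$ conditioned on flatness. Relabel the spins of $P_f$ by an independent uniform permutation, which we disclose to the procedure.

In the original labels each observed pair is uniform. By~\eqref{eq:w},
\[
\E V=T\binom N2^{-1}\sum_ew_e^2=O(N^{-\varepsilon/2}).
\]
So $V\le N^{-\varepsilon/3}$ for all but a vanishing fraction of the permutations. For those permutations, Lemma~\ref{lem:hybrid} bounds the distance between $\bar Q_1$ and $\bar Q_{-1}$ by $O(N^{1-k\varepsilon/12})=o(1)$.

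Given $\sigma$, the true law of the observations is within $o(1)$ of $\bar Q_\sigma$. Indeed, conditioning on flatness costs $o(1)$, and replacing the $\mu_e$ by the true correlations costs $O(TM^{-17})=o(1)$ by Proposition~\ref{prop:corr}(ii).

Thus $\sigma$ cannot be guessed with probability more than $1/2+o(1)$. The graph and the permutation determine $\sigma$. The average probability of returning a wrong graph is therefore at least $1/2-o(1)$, and some model attains this bound.
\end{proof}

When all pairs are observed equally often, no relabelling is needed. In that case $N^{1-\varepsilon}$ observations per pair do not decide the presence of one specified link, even if the rest of the graph is known.

\section{Conclusion}
For zero-field Ising models with bounded degree and couplings bounded above and below, the inverse problem can be as badly conditioned as convexity allows, up to a factor $N^\varepsilon$. A fit which reproduces every correlation to a fixed precision need not have the right graph. With pairs observed separately and chosen in advance, the worst-case cost per pair is nearly linear in $N$ instead of logarithmic. A greedy construction from the Bethe reference point restores the logarithmic average cost, because only the $O(N)$ links it selects have to be measured accurately.

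Three questions remain open. Our coupling bound $\beta$ grows as $\varepsilon$ decreases, and we have not found the exact exponents for a fixed class. The hard models are frustrated, so the case of ferromagnets is not settled. Finally, Algorithm~1 solves maximum entropy problems exactly, and it would be useful to know when a Bethe approximation can replace this step.

\end{document}
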